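# Generic Convergence of Monte Carlo Sequential Convex Approximations to Local Minimizers of Smooth Joint Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong, Yang and Zhang (2011) showed that sequential convex approximations approach the Karush-Kuhn-Tucker (KKT) points of a joint chance constrained program when three limits are taken one after another. The point so obtained need not be a local minimizer. We analyze a single-loop version of their method that draws a fresh sample in each iteration. We assume twice continuously differentiable data, a polytope as the deterministic feasible set, a moment condition and a constraint qualification. For all but countably many risk levels and almost every linear perturbation of the objective, we prove that the iterates converge with probability one, from every strictly feasible starting point, to a strict local minimizer of the original program. We also find the order of the error. The method uses no Hessians, random initialization or artificial noise. Convexity of the uncertain constraints forces the sampling error to be nondegenerate in every direction of negative curvature.

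## 1 Introduction

We study the joint chance constrained program (JCCP)

$$
\text{(P)}\qquad \text{minimize } h(x)\quad\text{subject to}\quad \Pr\{c_1(x,\xi)\le0,\dots,c_m(x,\xi)\le0\}\ge1-\alpha,\quad x\in X .
$$

Here $X\subset\mathbb R^d$ is compact and convex, $\xi$ is a random vector, $0<\alpha<1$, and $h,c_1,\dots,c_m$ are convex in $x$. With $c=\max_i c_i$ and $p(x)=\Pr\{c(x,\xi)>0\}$, the chance constraint reads $p(x)\le\alpha$.

Hong, Yang and Zhang (2011), hereafter HYZ, replace $p$ by a difference of convex (DC) functions with a parameter $\varepsilon$. They solve the resulting problem by sequential convex approximations (SCA) and estimate each convex subproblem from a sample. Their Theorems 4 to 6 lead to the KKT points of Problem (P) when first the sample size tends to infinity, then the number of iterations, and finally $1/\varepsilon$.

A KKT point can be a poor solution. Suppose that we minimize the total capacity $u+v$ needed to meet two independent, identically distributed demands with probability $1-\alpha$. For a suitable smooth distribution, the feasible set is the part of the unit square where $(u+1)^2+(v+1)^2\ge4$. From the starting point $(1,1)$, the three limits lead to the *worst* point of the boundary arc (see Section 5).

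Later work extended the first-order theory. Hu et al. (2013) and Geletu et al. (2017) studied smooth approximations of $p$. Peña-Ordieres et al. (2020) proved consistency of global solutions of a smoothed sample problem. Kannan and Luedtke (2021) gave conditions under which stationary points of their approximations converge to stationary points. They noted that they could not prove the analogous statement for local minimizers without further assumptions. The algorithm closest to ours is that of Cui et al. (2022), which varies the approximation parameter and the sample size in one loop and has stationarity guarantees. Wang et al. (2023) and Li et al. (2026) developed DC algorithms for a fixed sample, and Wang et al. (2026) developed one for Wasserstein chance constraints. Cui et al. and Li et al. also give conditions for local optimality in sample problems. We know of no result showing that a method of this kind converges to a local minimizer of a nonconvex Problem (P) itself.

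Saddle avoidance is well studied in other settings. One approach randomizes the initial point (Davis and Drusvyatskiy 2022, Muşat and Boumal 2026). Another assumes that the noise excites the unstable directions (Pemantle 1990, Daneshmand et al. 2018). Qiu et al. (2026) remove the excitation assumption for stochastic mirror descent with a sampled objective. Bollapragada and Kumar (2026) obtain approximate second-order points under expectation constraints with an augmented Lagrangian method. In Monte Carlo SCA, the feasible set of each subproblem is random and nonsmooth, and the DC decomposition degenerates as $\varepsilon\to0$, so a separate analysis is needed.

In this paper, iteration $k$ solves one sampled subproblem, with $\varepsilon_k=\varepsilon_1k^{-a}$ for some $0<a<1$ and with $n_k$ fresh observations. The starting point is any strictly feasible point. We prove three results.

1. Under the assumptions of HYZ, and for sufficiently large $n_k$, the iterates are eventually feasible and all cluster points are KKT points of Problem (P) with probability one (w.p.1). This is Theorem 1.
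2. Suppose further that $X$ is a polytope, the data are twice continuously differentiable, and the Lipschitz constant of $c$ has all moments. If $n_k=\lceil k^b\rceil$ with $b>2+3a$, then convergence to a regular strict saddle point has probability zero. This is Theorem 2.
3. In the same setting, for generic risk levels and linear terms in $h$, the whole sequence converges w.p.1 to a strict local minimizer of Problem (P). The error has exact order $\varepsilon_k$ unless the limit minimizes $h$ over all of $X$. This is Theorem 3, our main result.

The proof rests on two arguments. First, the excitation property that Daneshmand et al. call correlated negative curvature holds automatically for JCCPs. Second, redrawing one late sample hardly changes the event that a run converges to a saddle point, yet with probability bounded away from zero it drives the two runs apart. Comparing two coupled runs near a saddle is an idea of Jin et al. (2017).

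The results have limitations. They are asymptotic and local, the subproblems are solved exactly, and the last two results require more smoothness than HYZ assume.

Section 2 gives the formulation and the variance bound. Section 3 presents the algorithm and its first-order analysis. Section 4 proves convergence to local minimizers, Section 5 returns to the example, and Section 6 concludes. Three longer proofs appear in the appendix.

## 2 The DC Formulation

### 2.1 Assumptions

Let $F(t,x)=\Pr\{c(x,\xi)\le t\}$, $G(x,t)=\mathrm E[c(x,\xi)+t]^+$ and $g(x)=G(x,0)$. Let $N_X(x)$ be the normal cone to $X$ at $x$. A feasible $x$ is a KKT point if $-\nabla h(x)-\lambda\nabla p(x)\in N_X(x)$ for some $\lambda\ge0$ with $\lambda[p(x)-\alpha]=0$.

**Assumption 1.** *The functions $h$ and $c_i(\cdot,\xi)$ are convex and continuously differentiable on an open convex set $\mathcal O\supset X$. Each $c_i(x,\xi)$ is integrable and is Lipschitz on $\mathcal O$ with a constant $L(\xi)$, where $\mathrm EL<\infty$.*

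**Assumption 2.** *For each $x\in\mathcal O$, $c(\cdot,\xi)$ is differentiable at $x$ w.p.1. For some $\delta>0$, $F$ is continuously differentiable on $(-\delta,\delta)\times\mathcal O$.*

**Assumption 3.** *If $x\in X$ and $p(x)=\alpha$, then $-\nabla p(x)\notin N_X(x)$. A point $x_1\in X$ with $p(x_1)<\alpha$ is given.*

These are Assumptions 1 to 4 and 6 of HYZ, with integrability made explicit and a strictly feasible starting point. The second-order results need one more assumption.

**Assumption 4.** *The set $X$ is a polytope. The functions $h$ and $g$ are twice continuously differentiable on $\mathcal O$, and so is $F$ on $(-\delta,\delta)\times\mathcal O$. All moments of $L$ are finite.*

Only $h$ and the expectations $g$ and $F$ need second derivatives. The sampled functions remain nonsmooth.

Throughout, $C$ denotes a constant that may change from line to line. It does not depend on iteration indices or on the small parameter $\theta$ used later.

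### 2.2 The ε-Approximation

For $0<\varepsilon\le\delta/2$, the DC approximation of HYZ is

$$
p_\varepsilon(x)=\frac{G(x,\varepsilon)-g(x)}{\varepsilon}=\int_0^1[1-F(-\varepsilon t,x)]\,dt. \tag{1}
$$

Thus $p_\varepsilon\ge p$, and $p_\varepsilon$ is nondecreasing and Lipschitz in $\varepsilon$, uniformly on $X$. As $\varepsilon\to0$, $p_\varepsilon$ and $\nabla p_\varepsilon$ converge uniformly on $X$ to $p$ and $\nabla p$. Under Assumption 4 the Hessians also converge uniformly, $\nabla p_\varepsilon-\nabla p=O(\varepsilon)$, and $\nabla_x^2G(x,t)$ is bounded for $x$ near $X$ and $0\le t\le\delta/2$.

Let $\gamma(x,\xi)=\nabla_xc_i(x,\xi)$ for the first index $i$ attaining the maximum. Then

$$
y(x,t,\xi)=\gamma(x,\xi)\,1\{c(x,\xi)+t>0\}
$$

is a subgradient of $[c(\cdot,\xi)+t]^+$ at $x$. By Lemma 2 of HYZ, Assumptions 1 and 2 give $\nabla_xG(x,t)=\mathrm E\,y(x,t,\xi)$ for $|t|<\delta$. This gradient is continuous in $x$ because $G(\cdot,t)$ is convex.

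### 2.3 Negative Curvature and Sampling Variance

The natural estimator of $\varepsilon\nabla p_\varepsilon(x)$ is the sample mean of

$$
Y_\varepsilon(x,\xi)=\gamma(x,\xi)\,1\{-\varepsilon<c(x,\xi)\le0\}.
$$

Its covariance may be singular. The next lemma shows that it cannot degenerate in a direction in which $p$ has negative curvature.

**Lemma 1.** *Under Assumptions 1, 2 and 4, $\mathrm E\|Y_\varepsilon(x,\xi)\|^2\le C\varepsilon$ on $X$. If $x^*\in X$ and $v^T\nabla^2p(x^*)v<0$, then there is $C_*>0$ such that*

$$
\mathrm E[v^TY_\varepsilon(x,\xi)]^2\ge C_*\varepsilon
$$

*for all $x$ in a neighborhood of $x^*$ and all small $\varepsilon$.*

*Proof.* Let $\varphi$ be nondecreasing, with a bounded, continuous, piecewise linear derivative whose finitely many breakpoints lie in $(-\delta,\delta)$. Fix $x$ and any vector $v$, and write $c=c(x,\xi)$ and $\gamma=\gamma(x,\xi)$. Convexity gives $c(x\pm sv,\xi)\ge c\pm sv^T\gamma$. Hence

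$$
\varphi(c(x+sv,\xi))+\varphi(c(x-sv,\xi))-2\varphi(c)\ \ge\ \varphi(c+sv^T\gamma)+\varphi(c-sv^T\gamma)-2\varphi(c).
$$

After division by $s^2$, the right side is bounded in absolute value by a multiple of $L^2$. Also, $c$ is not a breakpoint w.p.1. Dominated convergence gives

$$
\mathrm E[\varphi''(c)(v^T\gamma)^2]\le v^T\nabla_x^2\,\mathrm E[\varphi(c(x,\xi))]\,v \tag{2}
$$

whenever the expectation on the right is twice continuously differentiable.

First take $\varphi(u)=\int_0^\varepsilon[u+t]^+dt$. Then $\varphi''=1_{(-\varepsilon,0)}$ and $\mathrm E\varphi(c)=\int_0^\varepsilon G(x,t)\,dt$. Summing (2) over the coordinate directions proves the upper bound.

For the lower bound, choose $\beta>0$ and $\delta_0\in(0,\delta)$ such that $-v^T\nabla_x^2F(t,x)v\le-\beta$ for $t\in[-\delta_0,0]$ and $x$ near $x^*$. For $\varepsilon<\delta_0$, let $\varphi'$ be the tent function on $[-\delta_0,0]$ with peak value $1$ at $-\varepsilon$, and let $\varphi(-\delta_0)=0$. Then $\mathrm E\varphi(c)=\int\varphi'(t)[1-F(t,x)]\,dt$, so the right side of (2) is at most $-\beta\delta_0/2$. The left side is at least $-\varepsilon^{-1}\mathrm E[v^TY_\varepsilon]^2$. Thus $C_*=\beta\delta_0/2$ works. □

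## 3 Sequential Convex Approximations in a Single Loop

### 3.1 The Algorithm

Fix $\tau>0$, $0<a<1$ and $0<\varepsilon_1<\min\{\alpha,\delta/2\}$. Put $\varepsilon_k=\varepsilon_1k^{-a}$ and $\alpha_k=\alpha-\varepsilon_k$. Sample $k$ consists of $n_k$ independent observations of $\xi$, independent of all other samples. Let $\hat G_k(x,t)$ and $\hat y_k(x,t)$ be the averages of $[c(x,\xi)+t]^+$ and $y(x,t,\xi)$ over this sample, and let

$$
\hat p_k(x)=[\hat G_k(x,\varepsilon_k)-\hat G_k(x,0)]/\varepsilon_k .
$$

**Algorithm MC-SCA.** For $k=1,2,\dots$:

**Step 1.** Draw sample $k$.

**Step 2.** If $\hat p_k(x_k)\ge\alpha_k$, restart by setting $x_{k+1}=x_1$.

**Step 3.** Otherwise, let $x_{k+1}$ be the least-norm minimizer of $h$ over $\{x\in X:q_k(x)\le\alpha_k\}$, where

$$
q_k(x)=\frac1{\varepsilon_k}\Big[\hat G_k(x,\varepsilon_k)-\hat G_k(x_k,0)-\hat y_k(x_k,0)^T(x-x_k)+\frac\tau2\|x-x_k\|^2\Big].
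$$

Step 3 is the sampled subproblem of HYZ at level $\alpha_k$, after $\tau\|x\|^2/2$ has been added to both parts of the DC decomposition. Note that $q_k\ge\hat p_k$ and $q_k(x_k)=\hat p_k(x_k)$.

To describe the sampling errors, define

$$
Z_k=\hat G_k-G,\qquad \partial Z_k=\partial_x\hat G_k-\nabla_xG,\qquad \zeta_k=\hat y_k-\nabla_xG\in\partial Z_k .
$$

Let $V_k=\sup_X|\hat p_k-p_{\varepsilon_k}|$. Let $W_k$ be the supremum of $\|\zeta\|$ over $\zeta\in\partial Z_k(x,t)$, $x\in X$ and $t\in\{0,\varepsilon_k\}$. For these $t$, the function $Z_k(\cdot,t)$ is $W_k$-Lipschitz on $X$.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(i) There are deterministic numbers $\bar n_k$ such that, if $n_k\ge\bar n_k$, then w.p.1*

$$
V_k=o(\varepsilon_k/k),\qquad W_k=o(\varepsilon_k). \tag{3}
$$

*(ii) Let Assumption 4 also hold, and let $n_k=\lceil k^b\rceil$ with $b>2+3a$. Fix $\kappa$ with $0<6\kappa<\min\{a,\,1-a,\,b-2-3a\}$. There are events $\mathcal A_k$, determined by sample $k$, with $\sum_k\Pr(\mathcal A_k^c)<\infty$, on which*

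$$
V_k,\,W_k\le k^\kappa n_k^{-1/2},\qquad \|\zeta-\zeta'\|\le k^\kappa\Big(\sqrt{\|x-x'\|/n_k}+1/n_k\Big) \tag{4}
$$

*for all $x,x'\in X$, $t\in\{0,\varepsilon_k\}$, $\zeta\in\partial Z_k(x,t)$ and $\zeta'\in\partial Z_k(x',t)$. In particular, (3) holds w.p.1.*

The proof is in Appendix A.

### 3.2 Convergence to KKT Points

We view each step as a Bregman proximal step, as Faust et al. (2023) do for the DC algorithm. Define

$$
\psi(x)=g(x)+\tfrac\tau2\|x\|^2,\qquad B(u,x)=\psi(u)-\psi(x)-\nabla\psi(x)^T(u-x),
$$

and put $z_k=\nabla\psi(x_k)$, $\Delta_k=x_{k+1}-x_k$ and $s_k=\|\Delta_k\|/\varepsilon_k$.

**Theorem 1.** *Let Assumptions 1 to 3 hold, and choose $n_k$ as in either part of Lemma 2. Then the following statements hold w.p.1. There are finitely many restarts. For all large $k$, $p(x_k)<\alpha$ and $h(x_{k+1})\le h(x_k)$. Every cluster point is a KKT point of Problem (P). If $\lim h(x_k)>\min_Xh$, then $\Delta_k\to0$ and $p=\alpha$ at every cluster point.*

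*Proof.* Fix a sample path satisfying (3), and consider large $k$ only. If Step 3 is executed, then $p_{\varepsilon_k}(x_{k+1})\le\alpha_k+V_k$. Since $\alpha_{k+1}-\alpha_k$ has order $\varepsilon_k/k$,

$$
p(x_{k+1})\le\alpha_k+V_k<\alpha,\qquad \hat p_{k+1}(x_{k+1})\le\alpha_k+V_k+V_{k+1}<\alpha_{k+1}. \tag{5}
$$

So Step 3 is executed again. A late restart is also followed by Step 3, because $\hat p_k(x_1)\to p(x_1)<\alpha$. Hence the restarts stop.

From then on $x_k$ is a Slater point of subproblem $k$, and $h(x_k)$ decreases to a limit $h_\infty$. If $h_\infty=\min_Xh$, every cluster point is a KKT point with multiplier zero.

Suppose that $h_\infty>\min_Xh$. The smallest Lagrange multiplier of subproblem $k$ is then positive. Call it $1/\mu_k$. The point $x_{k+1}$ minimizes $\mu_kh+q_k$ over $X$, and $q_k(x_{k+1})=\alpha_k$. Strong convexity, stationarity and the last equality give, respectively,

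$$
\mu_k[h(x_k)-h(x_{k+1})]\ge\alpha_k-\hat p_k(x_k)+\tfrac\tau2\varepsilon_ks_k^2, \tag{6}
$$

$$
z_{k+1}-z_k+\varepsilon_k\big[\nabla p_{\varepsilon_k}(x_{k+1})+\mu_k\nabla h(x_{k+1})+\nu_k\big]+e_k=0,\qquad \nu_k\in N_X(x_{k+1}), \tag{7}
$$

$$
B(x_{k+1},x_k)/\varepsilon_k+p_{\varepsilon_k}(x_{k+1})=\alpha_k+r_k. \tag{8}
$$

The errors satisfy

$$
e_k\in\partial Z_k(x_{k+1},\varepsilon_k)-\zeta_k(x_k,0),\qquad
\varepsilon_kr_k=Z_k(x_k,0)-Z_k(x_{k+1},\varepsilon_k)+\zeta_k(x_k,0)^T\Delta_k. \tag{9}
$$

In particular, $\|e_k\|\le2W_k$ and $|r_k|\le V_k+2W_ks_k$.

The three-point identity (Chen and Teboulle 1993) states that

$$
B(u,x_{k+1})-B(u,x_k)=-B(x_{k+1},x_k)-(z_{k+1}-z_k)^T(u-x_{k+1}).
$$

Together with (7) it gives, uniformly in $u\in X$,

$$
B(u,x_{k+1})-B(u,x_k)\le\varepsilon_k\big\{[\nabla p(x_{k+1})+\mu_k\nabla h(x_{k+1})]^T(u-x_{k+1})+o(1)\big\}. \tag{10}
$$

If $u$ minimizes $h$ over $X$, then $\nabla h(x_{k+1})^T(u-x_{k+1})\le\min_Xh-h_\infty<0$. Since $B$ is bounded on $X\times X$, summing (10) yields a finite $M$ such that

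$$
\sum_{k\in I}\varepsilon_k\mu_k\le M\Big(1+\sum_{k\in I}\varepsilon_k\Big) \tag{11}
$$

for every interval $I$ of large indices. By (6), $\sum_k\|\Delta_k\|^2/(\varepsilon_k\mu_k)<\infty$. Since (11) bounds $\varepsilon_k\mu_k$, we obtain $\Delta_k\to0$.

Now let $x_{k_j}\to\bar x$ and fix $T\ge1$. Let $I_j$ be the shortest interval starting at $k_j$ with $\sum_{I_j}\varepsilon_k\ge T$. By (11) and the Cauchy-Schwarz inequality, $\sum_{I_j}\|\Delta_k\|\to0$. The $\varepsilon_k$-weighted mean of $\mu_k$ over $I_j$ is at most $2M$, so along a subsequence it converges to some $\mu^T\in[0,2M]$. Summing (10) over $I_j$ gives

$$
[\nabla p(\bar x)+\mu^T\nabla h(\bar x)]^T(u-\bar x)\ge-C/T\qquad\text{for all }u\in X.
$$

Letting $T\to\infty$, we find $\bar\mu\ge0$ with $-\nabla p(\bar x)-\bar\mu\nabla h(\bar x)\in N_X(\bar x)$.

Each $I_j$ contains an index with $\mu_k\le2M$. Along these indices, (6) gives $\alpha_k-\hat p_k(x_k)\to0$, so $p(\bar x)=\alpha$. Assumption 3 now forces $\bar\mu>0$, and $\bar x$ is a KKT point. □

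## 4 Convergence to Local Minimizers

In this section Assumptions 1 to 4 hold, and $n_k$ and $\kappa$ are as in Lemma 2(ii).

### 4.1 Regular KKT Points

Let $x^*$ be a KKT point with $p(x^*)=\alpha$. Let $\Phi$ be the face of $X$ that contains $x^*$ in its relative interior, $\mathcal S$ the linear space parallel to $\Phi$, and $\Pi$ the orthogonal projection onto $\mathcal S$. The cone $N_X(x^*)$ spans $\mathcal S^\perp$.

We call $x^*$ *regular* if $\Pi\nabla p(x^*)\ne0$ and, for some $\mu^*>0$,

$$
\nu^*:=-\nabla p(x^*)-\mu^*\nabla h(x^*)\in\operatorname{ri}N_X(x^*).
$$

These are the usual linear independence and strict complementarity conditions. They imply that $\mu^*$ is unique and $\Pi\nabla h(x^*)\ne0$, so $h(x^*)>\min_Xh$. Put

$$
\mathcal T=\{v\in\mathcal S:\nabla p(x^*)^Tv=0\},\qquad H=\nabla^2p(x^*)+\mu^*\nabla^2h(x^*).
$$

A regular point is a *strict saddle point* if $v^THv<0$ for some $v\in\mathcal T$. It is *nondegenerate* if the quadratic form $H$ is nonsingular on $\mathcal T$. The critical cone at a regular point is $\mathcal T$. Hence positive definiteness of $H$ on $\mathcal T$ is the standard second-order sufficient condition for a strict local minimizer (Bonnans and Shapiro 2000).

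The next lemma identifies the active face, in the spirit of Burke and Moré (1988). It is proved in Appendix B.

**Lemma 3.** *On any sample path on which (3) holds and $x_k$ converges to a regular KKT point $x^*$, we have $x_k\in\operatorname{ri}\Phi$ for large $k$, $s_k\to0$, $\mu_k\to\mu^*$ and $\sum_k\varepsilon_ks_k^2<\infty$.*

### 4.2 Comparing Two Runs

Fix a regular KKT point $x^*$, and let $A=\nabla^2\psi(x^*)$, which is positive definite. Choose a matrix $J$ whose columns $v_1,v_2,\dots$ form a basis of $\mathcal T$ such that

$$
J^TAJ=I,\qquad J^THJ=-\Lambda,\qquad \Lambda=\operatorname{diag}(\beta_1,\beta_2,\dots),\quad\beta_1\ge\beta_2\ge\cdots.
$$

Let $v_0\in\mathcal S$ satisfy $J^TAv_0=0$ and $\nabla h(x^*)^Tv_0=1$. For $x$ near $x^*$, define

$$
J(x)=J-\frac{v_0\nabla h(x)^TJ}{\nabla h(x)^Tv_0}.
$$

This matrix is continuously differentiable in $x$, has columns in $\mathcal S$, and satisfies $J(x^*)=J$ and $J(x)^T\nabla h(x)=0$.

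Given two sequences, one marked by primes, put

$$
D_k=x_k-x_k',\qquad w_k=J(x_k)^T(z_k-z_k'),\qquad u_k=\nabla h(x^*)^TD_k .
$$

Thus $w_k$ measures the difference along the constraint surface, and $u_k$ measures it across the surface. If $\mathcal T=\{0\}$, the terms involving $w_k$ are absent.

**Lemma 4.** *There are constants $C,C_1$ such that, for every small $\theta>0$, there is an open ball $U$ centered at $x^*$ with the following property for all large $k$. Suppose that both sequences satisfy (7) and (8) at index $k$, that $x_k,x_k',x_{k+1},x_{k+1}'\in U\cap\Phi$, and that $s_k$, $s_k'$, $|\mu_k-\mu^*|$ and $|\mu_k'-\mu^*|$ are at most $\theta$. Then*

$$
\|D_j\|\le C(\|w_j\|+|u_j|),\qquad j=k,k+1, \tag{12}
$$

$$
\|(I-\varepsilon_k\Lambda)w_{k+1}-w_k+J(x_{k+1})^T(e_k-e_k')\|\le C\varepsilon_k\big(|u_{k+1}|+\theta\|D_k\|+\theta\|D_{k+1}\|\big), \tag{13}
$$

$$
|u_{k+1}|\le C\big(\theta\|D_k\|+\theta\|D_{k+1}\|+|r_k-r_k'|\big). \tag{14}
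$$

*If, in addition, for some $\rho\ge0$,*

$$
\|e_k-e_k'\|/\varepsilon_k+|r_k-r_k'|\le4\theta(\|D_k\|+\|D_{k+1}\|+\rho), \tag{15}
$$

*then*

$$
|u_{k+1}|+\varepsilon_k^{-1}\|w_{k+1}-(I-\varepsilon_k\Lambda)^{-1}w_k\|\le C_1\theta(\|w_k\|+|u_k|+\rho). \tag{16}
$$

*Proof.* Choose $U$ so that $U\cap\Phi\subset\operatorname{ri}\Phi$. Shrink it so that on $U$, for large $k$, the matrices $J(x)$, $\nabla^2\psi$, $\nabla^2h$ and $\nabla^2p_{\varepsilon_k}$ are within $\theta$ of $J$, $A$, $\nabla^2h(x^*)$ and $\nabla^2p(x^*)$. Since $D_j\in\mathcal S$,

$$
D_j=u_jv_0+JJ^TAD_j,\qquad w_j=J^TAD_j+O(\theta\|D_j\|).
$$

This proves (12). It also gives $J^THD_j=-\Lambda w_j+O(|u_j|+\theta\|D_j\|)$.

Subtract the two versions of (7) and multiply by $J(x_{k+1})^T$. This annihilates $\nu_k$, $\nu_k'$ and $(\mu_k-\mu_k')\nabla h(x_{k+1})$, leaving

$$
w_{k+1}-J(x_{k+1})^T(z_k-z_k')+\varepsilon_kJ^THD_{k+1}+J(x_{k+1})^T(e_k-e_k')=O(\theta\varepsilon_k\|D_{k+1}\|).
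$$

Since $\|\Delta_k\|\le\theta\varepsilon_k$, we have $J(x_{k+1})^T(z_k-z_k')=w_k+O(\theta\varepsilon_k\|D_k\|)$. This proves (13).

The gradient of $B$ at $(u,x)$ is $O(\|u-x\|)$. It is therefore $O(\theta\varepsilon_k)$ on the segment from $(x_{k+1},x_k)$ to $(x_{k+1}',x_k')$. Moreover,

$$
p_{\varepsilon_k}(x_{k+1})-p_{\varepsilon_k}(x_{k+1}')=-\mu^*u_{k+1}+O(\theta\|D_{k+1}\|)
$$

if $U$ is small and $k$ is large. Subtracting the two versions of (8) proves (14).

Finally, let $M=\|D_k\|+\|D_{k+1}\|+\rho$. By (13) to (15), the left side of (16) is at most $C\theta M$. Then (12) gives $M\le C(\|w_k\|+|u_k|+\rho)+C\theta M$. For small $\theta$ the last term can be absorbed, and (16) follows. □

### 4.3 Avoidance of Saddle Points

**Theorem 2.** *Let Assumptions 1 to 4 hold, and let $n_k=\lceil k^b\rceil$ with $b>2+3a$. Then the probability that $\{x_k\}$ converges to a regular strict saddle point of Problem (P) is zero.*

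The saddle points need not be isolated or nondegenerate.

*Proof.* Fix a regular strict saddle point $x^*$, so that $\beta_1>0$. Split $w=(w^+,w^-)$ according to whether $\beta_i>0$ or $\beta_i\le0$. Let $\beta$ be the smallest positive $\beta_i$.

**Step 1: redrawing one sample.** For an index $K$, form a primed run by replacing sample $K$ with an independent copy and keeping all other samples. The two runs have the same law, and $x_K'=x_K$. Let $\bar Y$ and $\bar Y'$ be the averages of $Y=Y_{\varepsilon_K}(x_K,\xi)$ over the two versions of sample $K$. Put

$$
\sigma_K=\sqrt{\varepsilon_K/n_K},\qquad \Gamma=(\bar Y-\bar Y')/\sigma_K .
$$

Convexity of $h$ gives $v_1^T\nabla^2p(x^*)v_1\le-\beta_1<0$. Let $U_0$ be the neighborhood that Lemma 1 provides for $v_1$. Condition on the first $K-1$ samples, with $x_K\in U_0$ and $K$ large. Since $\mathrm EY=O(\varepsilon_K)$, Lemma 1 gives

$$
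\mathrm E(v_1^T\Gamma)^2=\frac{2\operatorname{Var}(v_1^TY)}{\varepsilon_K}\ge C_*,\qquad
\mathrm E\|\Gamma\|^4\le C\Big(1+\frac{\mathrm EL^4}{n_K\varepsilon_K^2}\Big)\le C .
$$

By the Paley-Zygmund and Markov inequalities, there is $c_0\in(0,1)$, independent of $K$ and $x_K$, such that with conditional probability at least $c_0$,

$$
|v_1^T\Gamma|\ge c_0\quad\text{and}\quad\|\Gamma\|\le1/c_0 . \tag{17}
$$

Set $\chi=c_0/[4(1+\|J\|/c_0)]$. Choose $\theta$ small relative to $c_0^2$ and such that $3C_1\theta\le\chi\min\{1,\beta/4\}$. Then take $U\subset U_0$ as in Lemma 4.

**Step 2: both runs stay near $x^*$.** For a fixed $N$, let $\mathcal E$ be the event that $\sum_{k\ge N}\varepsilon_ks_k^2\le1$ and that the following hold for all $k\ge N$:

- $\mathcal A_k$ occurs, and the subproblem is solved with smallest multiplier $1/\mu_k>0$;
- $x_k\in U\cap\Phi$, $s_k\le\theta$ and $|\mu_k-\mu^*|\le\theta$.

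Suppose, for a contradiction, that $\Pr(\mathcal E)>0$. Let $\mathcal E'$ be the same event for the primed run.

By martingale convergence, there are events $\mathcal F_K\subset\{x_K\in U\}$, determined by the first $K-1$ samples, with $\Pr(\mathcal E\triangle\mathcal F_K)\to0$. Redrawing sample $K$ does not affect $\mathcal F_K$, so $\Pr(\mathcal E'\triangle\mathcal F_K)=\Pr(\mathcal E\triangle\mathcal F_K)$. Hence $\mathcal E$, $\mathcal E'$ and (17) occur together with probability at least $c_0\Pr(\mathcal E)-o(1)$.

Since $\sum_{k\ge N}\varepsilon_k\mathrm E[s_k^21_{\mathcal E}]\le1$, infinitely many $K$ satisfy $\mathrm E[s_K^21_{\mathcal E}]\le1/(K\varepsilon_K)$. Along these indices,

$$
\Pr(\mathcal E,\ s_K>K^{-3\kappa})\le CK^{6\kappa-1+a}\to0,
$$

and the same holds for the primed run. Thus, for arbitrarily large $K$, there is an outcome in $\mathcal E\cap\mathcal E'$ that satisfies (17) and $s_K,s_K'\le K^{-3\kappa}$. We work with such an outcome. The $o(\cdot)$ terms below are uniform over these outcomes as $K\to\infty$.

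**Step 3: the initial separation.** We have $D_K=0$. By (4), the errors $e_K,e_K',r_K,r_K'$ are all $O(K^\kappa n_K^{-1/2})$. Relations (12) to (14) give the same bound for $D_{K+1}$. Since $\kappa<a/2$,

$$
\varepsilon_K\|D_{K+1}\|=o(\sigma_K).
$$

Next, (4) and (9) show that $e_K$ differs from $\zeta_K(x_K,\varepsilon_K)-\zeta_K(x_K,0)=\bar Y-\mathrm EY$ by at most

$$
K^\kappa\big(\sqrt{\varepsilon_Ks_K/n_K}+1/n_K\big)=o(\sigma_K).
$$

The same holds for the primed run, so $e_K-e_K'=\sigma_K[\Gamma+o(1)]$. Now (13) yields

$$
w_{K+1}=-\sigma_K\big[J^T\Gamma+O(\theta/c_0)+o(1)\big].
$$

By the choice of $\theta$, for large $K$,

$$
\|w_{K+1}^+\|\ge c_0\sigma_K/2,\qquad\|w_{K+1}^-\|\le(1+\|J\|/c_0)\sigma_K .
$$

Let $\rho=\varepsilon_1^{-2}K^{3\kappa+2a-b}$. Since $b-5a>6\kappa$, we have $\rho=o(\sigma_K)$. Therefore

$$
Q_k=\|w_k^+\|-\chi\big(\|w_k^-\|+\varepsilon_k|u_k|+\rho\big)
$$

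is positive at $k=K+1$.

**Step 4: the separation grows.** For $k>K$ the two runs use the same sample, and $\rho\ge k^{3\kappa}/(\varepsilon_k^2n_k)$. When $K$ is large, for every $t\ge0$,

$$
k^\kappa\big(\sqrt{t/n_k}+1/n_k\big)\le\theta\varepsilon_kt+\frac{k^{2\kappa}}{\theta\varepsilon_kn_k}+\frac{k^\kappa}{n_k}\le\theta\varepsilon_k(t+\rho).
$$

Hence (4) and (9) give

$$
\|e_k-e_k'\|\le\theta\varepsilon_k(\|D_k\|+\|D_{k+1}\|+2\rho),
$$

$$
|r_k-r_k'|\le\frac{2W_k}{\varepsilon_k}(\|D_k\|+\|D_{k+1}\|)+\theta^2\varepsilon_k(\|D_k\|+\rho).
$$

So (15) holds. Applying (16) to each component of $Q_{k+1}$, we obtain

$$
Q_{k+1}-Q_k\ge\varepsilon_k\big[\beta\|w_k^+\|+\chi|u_k|-3C_1\theta(\|w_k\|+|u_k|+\rho)\big].
$$

If $Q_k>0$, then $\|w_k\|+\rho\le2\|w_k^+\|/\chi$. The choice of $\theta$ then gives $Q_{k+1}\ge(1+\beta\varepsilon_k/2)Q_k$. Since $\sum_k\varepsilon_k=\infty$, it follows that $Q_k\to\infty$. This is impossible because $w_k$ is bounded. Hence $\Pr(\mathcal E)=0$ for every $N$.

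**Step 5: covering the saddle points.** At a regular KKT point $x\in\operatorname{ri}\Phi$ near $x^*$, the reciprocal multiplier equals $-\nabla p(x)^Tv_0/\nabla h(x)^Tv_0$. Choose an open ball $U'\subset U$ around $x^*$ on which this ratio is within $\theta/2$ of $\mu^*$. By Lemmas 2 and 3, almost every run that converges to a regular KKT point in $U'\cap\Phi$ belongs to $\mathcal E$ for some $N$. Such runs have probability zero. There are finitely many faces, and the regular strict saddle points in the relative interior of each are covered by countably many balls $U'$. □

### 4.4 The Main Theorem

Call Problem (P) *nondegenerate* if every KKT point with $p(x)=\alpha$ is regular and nondegenerate, and at most one feasible point minimizes $h$ over $X$. The next lemma follows the genericity argument of Spingarn and Rockafellar (1979). Appendix C gives a proof that needs only two derivatives.

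**Lemma 5.** *A nondegenerate problem has at most countably many KKT points with $p(x)=\alpha$. Under Assumptions 1, 2 and 4, for every $\alpha$ outside a countable set, the problem with objective $h(x)+\ell^Tx$ is nondegenerate for Lebesgue almost every $\ell\in\mathbb R^d$.*

**Theorem 3.** *Let Assumptions 1 to 4 hold. Run Algorithm MC-SCA with $0<a<1$ and $n_k=\lceil k^b\rceil$, where $b>2+3a$. If Problem (P) is nondegenerate, then w.p.1:*

*(i) $x_k$ is feasible for all large $k$, and the whole sequence converges to a strict local minimizer $x^*$ of Problem (P).*

*(ii) Either $x^*$ minimizes $h$ over $X$, or $x^*$ satisfies the second-order sufficient condition and*

$$
0<\liminf_{k\to\infty}\frac{\|x_k-x^*\|}{\varepsilon_k}\le\limsup_{k\to\infty}\frac{\|x_k-x^*\|}{\varepsilon_k}<\infty .
$$

*The limit may depend on the sample path. In particular, for all but countably many of the risk levels at which Assumption 3 holds, and for almost every $\ell$, these conclusions hold for the objective $h(x)+\ell^Tx$ from every strictly feasible starting point.*

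*Proof.* Feasibility follows from Theorem 1. If $h(x_k)\to\min_Xh$, every cluster point equals the single feasible minimizer of $h$ over $X$. This point is the unique global solution of Problem (P).

Otherwise $\Delta_k\to0$, so the set of cluster points is connected. It is countable by Theorem 1 and Lemma 5, and is therefore a single point $x^*$. This point is regular and nondegenerate. By Theorem 2, w.p.1 it is not a strict saddle point. Hence $H$ is positive definite on $\mathcal T$, and $x^*$ is a strict local minimizer.

The lower bound in (ii) follows from (5), because $p(x^*)=\alpha$ and $p$ is Lipschitz on $X$.

For the upper bound, compare the run with the constant sequence $x_k'=x^*$. This sequence satisfies (7) and (8) with $\mu_k'=\mu^*$, $\nu_k'=\nu^*$ and

$$
e_k'=\varepsilon_k[\nabla p(x^*)-\nabla p_{\varepsilon_k}(x^*)]=O(\varepsilon_k^2),\qquad r_k'=p_{\varepsilon_k}(x^*)-\alpha_k=O(\varepsilon_k).
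$$

By (4), $e_k$ and $r_k$ obey the same bounds. By Lemma 3, Lemma 4 applies for large $k$, and (15) holds with $\rho=C\varepsilon_k/\theta$.

All $\beta_i$ are negative, so $\|(I-\varepsilon_k\Lambda)^{-1}\|\le1-\beta\varepsilon_k$ for some $\beta>0$ and large $k$. Choose $\theta$ with $C_1\theta\le\min\{\beta,1\}/2$, and put $R_k=\|w_k\|+\varepsilon_k|u_k|$. Then (16) gives

$$
R_{k+1}\le(1-\beta\varepsilon_k/2)R_k+C\varepsilon_k^2 .
$$

Since $\varepsilon_k/\varepsilon_{k+1}=1+o(\varepsilon_k)$, the ratio $R_k/\varepsilon_k$ is bounded. Using (16) again, $|u_{k+1}|\le|u_k|/2+O(\varepsilon_k)$, so $u_k=O(\varepsilon_k)$. The upper bound now follows from (12).

The last statement follows from Lemma 5, since adding a linear term to $h$ preserves Assumptions 1 to 4. □

## 5 An Illustration

Let $x=(u,v)\in X=[0,1]^2$, $h=u+v$, $c_1=\xi_1-u$ and $c_2=\xi_2-v$. Let $\xi_1,\xi_2$ be independent, with a common smooth, compactly supported density. Suppose that their distribution function on $[-1/2,3/2]$ is

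$$
\Psi(t)=\sqrt{1-\alpha}\,\exp\{\vartheta[(t+1)^2-2]\},
$$

where $\vartheta>0$ is small enough that $\Psi(3/2)<1$. The chance constraint becomes $(u+1)^2+(v+1)^2\ge4$. Assumptions 1 to 4 hold with starting point $(1,1)$.

There are three KKT points, all regular and nondegenerate. The points $(\sqrt3-1,0)$ and $(0,\sqrt3-1)$ are global solutions, with value about $0.732$. The point $(\sqrt2-1,\sqrt2-1)$ is a strict saddle point, with value about $0.828$.

Consider first the algorithm of HYZ with exact expectations and any small $\varepsilon$. Here

$$
G(x,\varepsilon)=\int_0^\infty[1-\Psi(u-\varepsilon+t)\Psi(v-\varepsilon+t)]\,dt .
$$

Integration by parts shows that its Hessian on $X$ is a positive diagonal matrix plus a nonnegative multiple of $(1,-1)^T(1,-1)$. Each subproblem therefore has a strictly convex constraint function. The constraint is active at every solution, so the solution is unique.

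By symmetry, all iterates from $(1,1)$ are then feasible points on the diagonal. Their objective values never fall below $2\sqrt2-2$, and the iterated limit of HYZ is the saddle point. In contrast, Theorem 3 shows that Algorithm MC-SCA, from the same starting point, converges w.p.1 to one of the two global solutions.

## 6 Conclusion and Future Research

For generic smooth JCCPs over polytopes, under a moment condition and a constraint qualification, one run of Monte Carlo SCA converges to a strict local minimizer of the original problem. The sampling error is what excludes saddle points, and this effect is lost if the sample size is sent to infinity first.

Three questions remain open. We do not know whether the condition $b>2+3a$ can be relaxed substantially. We have no finite-time bound for leaving a saddle point. We also do not treat saddle points that fail strict complementarity, which can occur in nongeneric problems.

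## References

Bollapragada, R. and Y. Kumar. 2026. Stochastic augmented Lagrangian framework with second-order convergence guarantees for nonconvex expectation-constrained optimization. arXiv:2609.27329.

Bonnans, J. F. and A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer, New York.

Burke, J. V. and J. J. Moré. 1988. On the identification of active constraints. *SIAM Journal on Numerical Analysis*, **25** 1197-1211.

Chen, G. and M. Teboulle. 1993. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, **3** 538-543.

Cui, Y., J. Liu, and J.-S. Pang. 2022. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.

Daneshmand, H., J. Kohler, A. Lucchi, and T. Hofmann. 2018. Escaping saddles with stochastic gradients. *Proceedings of ICML*.

Davis, D. and D. Drusvyatskiy. 2022. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, **22** 561-606.

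Faust, O., H. Fawzi, and J. Saunderson. 2023. A Bregman divergence view on the difference-of-convex algorithm. *Proceedings of AISTATS*.

Geletu, A., A. Hoffmann, M. Klöppel, and P. Li. 2017. An inner-outer approximation approach to chance constrained optimization. *SIAM Journal on Optimization*, **27** 1834-1857.

Hong, L. J., Y. Yang, and L. Zhang. 2011. Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Operations Research*, **59** 617-630.

Hu, Z., L. J. Hong, and L. Zhang. 2013. A smooth Monte Carlo approach to joint chance-constrained programs. *IIE Transactions*, **45** 716-735.

Jin, C., R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. 2017. How to escape saddle points efficiently. *Proceedings of ICML*.

Kannan, R. and J. Luedtke. 2021. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Mathematical Programming Computation*, **13** 705-751.

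Li, Z., N. Jiang, and R. Jiang. 2026. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

Muşat, A.-A. and N. Boumal. 2026. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

Niemiro, W. 1992. Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, **20** 1514-1533.

Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, **18** 698-712.

Peña-Ordieres, A., J. Luedtke, and A. Wächter. 2020. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization*, **30** 2221-2250.

Qiu, J., B. Ma, A. Milzarek, and J. Zhang. 2026. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov-Perron framework. arXiv:2608.03001.

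Spingarn, J. E. and R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, **4** 425-430.

Wang, P., R. Jiang, Q. Kong, and L. Balzano. 2023. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.

Wang, Y., N. Jiang, and H. Shen. 2026. On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

## Appendix

### A Proof of Lemma 2

We control subgradients through differences of convex functions, a device familiar from convex M-estimation (Niemiro 1992). Fix $t\in\{0,\varepsilon_k\}$, and write $n=n_k$ and $f(x)=[c(x,\xi)+t]^+$. For $x\in X$ and small $r>0$, put $r'=2\sqrt d\,r$ and

$$
R(x,r)=\frac1r\sum_{j=1}^d\big[f(x+r'\mathbf e_j)+f(x-r'\mathbf e_j)-2f(x)\big],
$$

where the $\mathbf e_j$ are the coordinate vectors.

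The function $u\mapsto f(u)-f(x)-y(x,t,\xi)^T(u-x)$ is convex and nonnegative. It is at most $rR(x,r)$ at the points $x\pm r'\mathbf e_j$, whose convex hull contains the ball of radius $2r$ around $x$. Consequently,

$$
\|y'-y(x,t,\xi)\|\le R(x,r)\qquad\text{for }y'\in\partial f(u),\ \|u-x\|\le r. \tag{18}
$$

Let $\omega$ be a modulus of continuity of $\nabla_xG(\cdot,t)$ on a compact neighborhood of $X$. Then $0\le R\le CL$ and $\mathrm ER\le C\omega(r')$.

Take an $r$-net of $X$ with $O(r^{-d})$ points, and let bars denote sample averages. If $u\in X$ is within $r$ of a net point $x$, then for every $\zeta\in\partial Z_k(u,t)$,

$$
\|\zeta-\zeta_k(x,t)\|\le\bar R(x,r)+\omega(r),\qquad
|(\hat p_k-p_{\varepsilon_k})(u)-(\hat p_k-p_{\varepsilon_k})(x)|\le\frac{(\bar L+\mathrm EL)r}{\varepsilon_k}. \tag{19}
$$

*Part (i).* Fix $k$. Choose $r$ small, and then apply the law of large numbers at the finitely many net points. By (19), for all sufficiently large $n$, we have $V_k+W_k\le\varepsilon_k/k^2$ outside an event of probability at most $k^{-2}$. The Borel-Cantelli lemma gives (3).

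*Part (ii).* Now $\omega(r)\le Cr$ uniformly in $t$. Fix $0<\kappa'<\kappa/b$. Suppose that a random vector $Y$ satisfies $\|Y\|\le C(1+L)$ and $\mathrm E\|Y\|\le C\varrho$, where $\varrho\ge1/n$. Truncation at $n^{\kappa'}$ and the moment assumption give $\mathrm E\|Y\|^2\le Cn^{\kappa'}\varrho$. Rosenthal's inequality states that, for $q\ge2$,

$$
\mathrm E\|\bar Y-\mathrm EY\|^q\le C_q\big[(\mathrm E\|Y\|^2/n)^{q/2}+n^{1-q}\,\mathrm E\|Y\|^q\big].
$$

Hence

$$
\Pr\big\{\|\bar Y-\mathrm EY\|>n^{\kappa'}\sqrt{\varrho/n}\big\}\le C_q'\big(n^{-\kappa'q/2}+n^{1-\kappa'q}\big). \tag{20}
$$

Take $r=1/n$. For net points $x$ and $x'$, apply (20) to the following variables:

- $L$, $y(x,t,\xi)$, and the summand of $\hat p_k(x)$, which lies in $[0,1]$, each with $\varrho=1$;
- $R(x,r)$, with $\varrho=1/n$;
- $y(x,t,\xi)-y(x',t,\xi)$, with $\varrho=\|x-x'\|+1/n$.

In the last case, the first-moment bound follows from (18) when $\|x-x'\|$ is small, and from $\|y\|\le L$ otherwise.

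There are $O(n^{2d})$ variables. For large $q$, the probability that any of the bounds fails is therefore summable in $k$. When all of them hold, the first right side in (19) is $O(n^{\kappa'-1})$ and the second is $O(1/(n\varepsilon_k))=o(n^{-1/2})$. This proves (4) with $Cn^{\kappa'}$ in place of $k^\kappa$, and $Cn^{\kappa'}\le k^\kappa$ for large $k$. For the finitely many remaining $k$, take $\mathcal A_k$ empty. Finally, $b/2-\kappa>1+a$, so (3) follows. □

### B Proof of Lemma 3

Since $h(x^*)>\min_Xh$, relations (6) to (9) hold for large $k$. Since $X$ is a polytope, $N_X(x)\subset N_X(x^*)\subset\mathcal S^\perp$ for $x\in X$ near $x^*$. Projecting (7) onto $\mathcal S$ gives

$$
(\mu_k-\mu^*)\Pi\nabla h(x_{k+1})=O(s_k)+o(1).
$$

Using $\Pi\nabla h(x^*)\ne0$ and then (7) once more, we obtain

$$
|\mu_k-\mu^*|+\|\nu_k-\nu^*\|\le Cs_k+o(1). \tag{21}
$$

The vector $\nu^*$ exposes exactly the face $\Phi$. It therefore has positive distance from each of the finitely many cones $N_X(x)$ with $x\notin\Phi$. By (21), there is $\bar s>0$ such that, for large $k$,

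$$
s_k\le\bar s\quad\Longrightarrow\quad x_{k+1}\in\Phi. \tag{22}
$$

Relations (6) and (21) also give $\sum_k\varepsilon_ks_k^2/(1+s_k)<\infty$. Hence $\liminf s_k=0$.

Fix a small $\theta\in(0,\bar s)$. Suppose that $s_{k-1}\le\theta<s_k$ for infinitely many $k$, and consider these $k$ only. Then $x_k\in\Phi$. Relation (8) at $k-1$, together with $\varepsilon_{k-1}-\varepsilon_k=o(\varepsilon_k)$, gives

$$
p_{\varepsilon_k}(x_k)\ge\alpha_k-C\theta^2\varepsilon_k-o(\varepsilon_k).
$$

Subtract this from (8) at $k$, and put $\eta_k=\Delta_k/\varepsilon_k$. Then

$$
\tfrac\tau2\|\eta_k\|^2+\nabla p(x^*)^T\eta_k\le C\theta^2+o(1)(1+\|\eta_k\|). \tag{23}
$$

Thus $\eta_k$ is bounded. Along a subsequence, $\eta_k\to\eta$ and $\mu_k\to\mu$, where $\|\eta\|\ge\theta$ and $|\mu-\mu^*|\le C\|\eta\|$.

Descent and convexity of $h$ give $\nabla h(x^*)^T\eta\le0$. Since $\nu^*\in N_X(x_k)$, we also have $\nu^{*T}\eta\le0$. The definition of $\nu^*$ then gives $\nabla p(x^*)^T\eta\ge0$. By (23),

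$$
\|\eta\|\le C\theta,\qquad0\le\nabla p(x^*)^T\eta\le C\theta^2 .
$$

For small $\theta$, (22) now yields $x_{k+1}\in\Phi$ along the subsequence. Hence $\eta\in\mathcal S$ and $\mu^*\nabla h(x^*)^T\eta=-\nabla p(x^*)^T\eta$.

Take the inner product of (7) with $\eta_k/\varepsilon_k$. Strong convexity of $\psi$ and $\nu_k^T\eta_k\ge0$ give, in the limit,

$$
\tau\|\eta\|^2\le-[\nabla p(x^*)+\mu\nabla h(x^*)]^T\eta=\Big(\frac\mu{\mu^*}-1\Big)\nabla p(x^*)^T\eta\le C\theta^2\|\eta\| .
$$

Thus $\theta\le\|\eta\|\le C\theta^2$, which is false for small $\theta$.

So $s_k$ crosses each small level upward only finitely often. Since $\liminf s_k=0$, it follows that $s_k\to0$. The remaining claims follow from (22), (21) and (6). □

### C Proof of Lemma 5

For each face $\Phi$, with its space $\mathcal S$ and projection $\Pi$, let

$$
\mathcal M=\{x\in\operatorname{ri}\Phi:\ p(x)=\alpha,\ \Pi\nabla p(x)\ne0\}.
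$$

When nonempty, this is a manifold of dimension $\dim\mathcal S-1$ with tangent spaces $\mathcal T$. The map

$$
\Theta:\mathcal M\times\mathbb R\times\mathcal S^\perp\to\mathbb R^d,\qquad\Theta(x,\lambda,\nu)=-\nabla h(x)-\lambda\nabla p(x)-\nu,
$$

is continuously differentiable, and its domain has dimension $d$. Since $\mathcal T^\perp=\mathbb R\nabla p(x)\oplus\mathcal S^\perp$, its derivative is invertible exactly when $\nabla^2h(x)+\lambda\nabla^2p(x)$ is nonsingular on $\mathcal T$.

In a nondegenerate problem, every KKT point with $p(x)=\alpha$ thus corresponds to an isolated zero of one of these finitely many maps. This proves the first claim.

For the second claim, note that the sets $\Phi\cap\{p=\alpha\}$ are disjoint as $\alpha$ varies. For all but countably many $\alpha$, therefore, each has measure zero in the affine hull of $\Phi$ and is empty when $\Phi$ is a vertex. Fix such an $\alpha$. For each face, exclude the following vectors $\ell$.

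1. Those with $\Pi\ell\in-\Pi\nabla h(\Phi\cap\{p=\alpha\})$.
2. Those of the form $\Theta(x,\lambda,\nu)$ with $\nu$ in the relative boundary of the normal cone of $\Phi$.
3. The critical values of $\Theta$.

The first two sets are null, because continuously differentiable maps between spaces of equal dimension preserve null sets. The third is null by Sard's theorem, which requires one derivative in equal dimensions.

For any remaining $\ell$, let $x\in\operatorname{ri}\Phi$ be a KKT point for the objective $h(x)+\ell^Tx$, with $p(x)=\alpha$, multiplier $\lambda$ and normal vector $\nu$. The first exclusion gives $\lambda\Pi\nabla p(x)\ne0$. Hence $\lambda>0$, $x\in\mathcal M$ and $\Theta(x,\lambda,\nu)=\ell$. The second exclusion shows that $x$ is regular, and the third shows that it is nondegenerate.

Finally, the concave function $\ell\mapsto\min_{x\in X}[h(x)+\ell^Tx]$ is differentiable almost everywhere. Every minimizer is a supergradient of this function, so the minimizer is unique for almost every $\ell$. □
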